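# Belated particles: weak convergence of particle swarm optimization without stagnation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruned, Mas and Wlodarczyk built a confidence interval for the optimum from the positions of a stagnant particle swarm. They reported that a few "belated" particles spoil the Gaussian approximation behind it. We ask what replaces the Gaussian law, and whether the interval survives. We work in dimension one, with $S\to\infty$ independently initialized particles observed at step $n$, and with parameters in a range that contains the classical calibration.

For a stagnant, symmetrically initialized swarm there is a sharp transition at $n\sim\tau_c^{-1}\log S$. Beyond it, the studentized mean converges to a self-normalized stable law. The interval is nevertheless asymptotically valid, uniformly in $n$, at confidence levels of 91.7% or more.

We then remove both stagnation and symmetry. Consider the unmodified algorithm with global topology and stable parameters, on a coercive cost whose unique minimizer is nondegenerate and lies inside the initialization region. For $n\to\infty$ with $n\le S^{1/20}$, a particle's distance to the minimizer is asymptotically log-normal. For $C\log S\le n\le S^{1/20}$, the belated particles form a Poisson process, the studentized mean has non-Gaussian limits, and the interval remains valid for the true minimizer at the same levels.

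## 1 Introduction

Particle swarm optimization (PSO) [10] minimizes a cost $f$ with $S$ interacting particles. On the real line, particle $i$ moves according to

$$
v^i_{n+1}=\omega v^i_n+c_1r^i_{1,n}(p^i_n-x^i_n)+c_2r^i_{2,n}(g_n-x^i_n),\qquad x^i_{n+1}=x^i_n+v^i_{n+1}.\tag{1}
$$

The $r$'s are independent and uniform on $[0,1]$. The personal best $p_n^i$ starts at $x_0^i$ and is replaced by the current position upon strict improvement. The global best $g_n$ is the best of the $p_n^i$, the leftmost in case of a tie.

Much of the theory assumes *stagnation*, meaning that the best positions are frozen. Under this assumption, Poli [20] found the region of mean-square stability, Erskine, Joyce and Herrmann [11] studied the Lyapunov exponent, and Andriciuc, Popescu and Turturean [1] proved that the stationary law between two distinct attractors is not Gaussian.

Results with moving attractors are of other kinds:

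- Schmitt and Wanka [21] study convergence to a local optimum.
- The mean-field analyses [6, 14] concern regularized algorithms.
- The small-step limit [5] keeps the exact best positions, but has additive noise and no inertia.

Our starting point is the paper of Bruned, Mas and Wlodarczyk [8]. Assuming that all best positions equal the minimizer $x^*$, they prove a log-normal law for one particle and, at a fixed step, a Central Limit Theorem for the swarm. Set

$$
\bar x_n=\frac1S\sum_i x_n^i,\qquad \hat\sigma_n^2=\frac1S\sum_i(x_n^i-g_n)^2,\qquad H=\frac{\sqrt S\,(\bar x_n-x^*)}{\hat\sigma_n}.
$$

With $q_\gamma$ the Gaussian quantile of order $1-\gamma/2$, their confidence interval is

$$
\mathcal I_\gamma=\big[\bar x_n-q_\gamma\hat\sigma_n/\sqrt S,\ \bar x_n+q_\gamma\hat\sigma_n/\sqrt S\big].
$$

It contains $x^*$ exactly when $|H|\le q_\gamma$. In their experiment, with about 1500 particles at step 200, the studentized mean was visibly not Gaussian. They attributed this to slowly converging particles, which they called belated and removed as outliers.

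This raises a question. *When both $n$ and $S$ grow, what is the law of the belated particles, and does $\mathcal I_\gamma$ still contain the minimizer if they are kept?* We answer it for all $n$ in the stagnant symmetric model. For algorithm (1) itself, we answer it when $C\log S\le n\le S^{1/20}$.

The mechanism is that of Derrida's random energy model, and several ingredients are known:

- Stable limits for sums of positive random exponentials or products appear in [4, 7, 17]. Huang and Hanin [15] find a related transition for Gaussian matrices.
- Precise large deviations for matrix products appear in [9, 23].
- Our limit laws are those of Logan, Mallows, Rice and Shepp [19], in the series form of [18].
- The coverage bound rests on a theorem of Bakirov and Székely [3].
- Reducing a scale-invariant search algorithm to a Markov chain is an idea from the analysis of evolution strategies [2].

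The stagnant result is a signed, matrix-valued counterpart of [17]. The main contribution is the treatment of algorithm (1), for which we know of no earlier limit law of this kind. The difficulty is that $H$ is governed by a few exceptional particles, so ordinary propagation of chaos says nothing about it.

Section 2 states the results and Section 3 discusses their scope. The proofs are in Section 4, except for one lemma proved in the Appendix.

## 2 Main results

The arrow $\hookrightarrow$ denotes convergence in distribution and $\Phi$ is the Gaussian distribution function. All limits are taken as $S\to\infty$, with $n=n(S)\ge1$. Two assumptions hold throughout.

$\mathbf A_1$: $0<\omega<1$, $c_1>0$ and $c_2>2(1-\omega)$.

$\mathbf A_2$: The pairs $(x_0^i,v_0^i)$ are i.i.d., with a bounded, compactly supported density that does not depend on $S$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and let $\varepsilon_j$ be independent fair signs. For $0<\alpha<2$ put

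$$
\mathcal L_\alpha=\frac{\sum_j\varepsilon_j\Gamma_j^{-1/\alpha}}{\big(\sum_j\Gamma_j^{-2/\alpha}\big)^{1/2}}.
$$

Set also $\mathcal L_0=\varepsilon_1$ and $\mathcal L_2\sim\mathcal N(0,1)$. For $\alpha<2$ the variable $\mathcal L_\alpha$ has variance one and fourth moment below three, so it is not Gaussian.

Given a smooth function $\Lambda$ with $\Lambda(0)=0$ and $\Lambda''>0$, the function $I(s)=s\Lambda'(s)-\Lambda(s)$ increases from $0$. When $(\log S)/n\to\tau$, define $\alpha_n$ and $\alpha$ by

$$
I(\alpha_n)=\frac{\log S}{n},\qquad I(\alpha)=\tau .
$$

Let $Y_1,Y_2,\dots$ be the deviations $x_n^i-x^*$, ranked by decreasing modulus. We say that the *belated particles are Poisson with exponent $\Lambda$* if there are deterministic $b>0$, with $\log b=n\Lambda'(\alpha_n)+o(\sqrt n)$, such that for every $J$

$$
\big(\operatorname{sign}Y_j,\ |b/Y_j|^{\alpha_n}\big)_{j\le J}\hookrightarrow(\varepsilon_j,\Gamma_j)_{j\le J}.\tag{2}
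$$

### 2.1 First case: the stagnant swarm

We begin with the framework of [8].

$\mathbf B_1$: $p_n^i=g_n=x^*$ for all $i$ and $n$.

$\mathbf B_2$: The law of $(x_0^i-x^*,v_0^i)$ is symmetric about the origin.

A particle is then driven by the random matrices

$$
\mathbf M(a)=\begin{pmatrix}a&-\omega\\1&0\end{pmatrix},\qquad a_k=1+\omega-c_1r_{1,k}-c_2r_{2,k},\qquad \mathbf\Pi_n=\mathbf M(a_{n-1})\cdots\mathbf M(a_0).
$$

Put $\Lambda_0(s)=\lim n^{-1}\log\mathbb E\|\mathbf\Pi_n\|^s$. We shall see that $\Lambda_0$ is analytic with $\Lambda_0''>0$ on $[0,3]$. Hence

$$
\tau_c=2\Lambda_0'(2)-\Lambda_0(2)>0 .
$$

**Theorem 1.** *Assume $\mathbf A_{1-2}$, $\mathbf B_{1-2}$ and $(\log S)/n\to\tau\in[0,\infty]$.*

1. *If $\tau\ge\tau_c$, then $H\hookrightarrow\mathcal N(0,1)$.*
2. *If $\tau<\tau_c$, the belated particles are Poisson with exponent $\Lambda_0$, and $H\hookrightarrow\mathcal L_\alpha$ with $\alpha<2$.*

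The Central Limit Theorem thus requires a swarm that is exponentially large in $n$. The interval does not.

**Corollary 2.** *Under $\mathbf A_{1-2}$ and $\mathbf B_{1-2}$, for $0<\gamma<2\Phi(-\sqrt3)=0.0832\ldots$,*

$$
\lim_{S\to\infty}\ \inf_{n\ge1}\ \mathbb P(x^*\in\mathcal I_\gamma)=1-\gamma .
$$

### 2.2 Second case: one particle, without stagnation

From now on the best positions are updated as described after (1). We replace $\mathbf B_{1-2}$ by the following.

$\mathbf C_1$: The Lyapunov exponent $\mu_x=\lim n^{-1}\mathbb E\log\|\mathbf\Pi_n\|$ is negative.

$\mathbf C_2$: The cost $f$ is continuous, tends to $+\infty$ at infinity, and has a unique global minimizer $x^*$. It is $C^3$ near $x^*$, with $f''(x^*)>0$.

$\mathbf C_3$: The density of $x_0^i$ is bounded away from zero near $x^*$.

**Discussion of the assumptions.** The cost may have local minima, and nothing is centered at $x^*$. By Jensen's inequality, $\mathbf C_1$ follows from mean-square stability, which for $c_1=c_2=c$ reads $c<12(1-\omega^2)/(7-5\omega)$ [1, 20]. The classical calibration $\omega=0.72984$, $c=1.496172$ satisfies both $\mathbf A_1$ and $\mathbf C_1$, since these two conditions hold for $0.55<c<1.67$.

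The constants below come from a *model particle*. It has cost $x^2$ and global best frozen at $0$, but its personal best is updated. For small $s\ge0$ let

$$
\Lambda_*(s)=\lim n^{-1}\log\mathbb E|x_n|^s
$$

for this particle. This function is analytic near $0$ and depends only on $(\omega,c_1,c_2)$. Put $\mu_*=\Lambda_*'(0)$ and $\sigma_*^2=\Lambda_*''(0)$.

**Theorem 3.** *Assume $\mathbf A_{1-2}$ and $\mathbf C_{1-3}$. Then $\mu_*<0$ and $\sigma_*^2>0$. If $n\to\infty$ and $n\le S^{1/20}$, then*

$$
\frac{\log|x_n^1-x^*|-n\mu_*}{\sqrt n}\hookrightarrow\mathcal N(0,\sigma_*^2).
$$

*Any fixed number of particles converge jointly to independent limits. The same holds with $g_n$ in place of $x^*$.*

### 2.3 The whole swarm, without stagnation

**Theorem 4.** *Assume $\mathbf A_{1-2}$ and $\mathbf C_{1-3}$. There are constants $\kappa,\bar\tau>0$ with the following properties.*

1. *If $n\le\kappa\log S$, if $\mathbf B_2$ holds and if $f$ is symmetric about $x^*$, then $H\hookrightarrow\mathcal N(0,1)$.*
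2. *If $n\le S^{1/20}$ and $(\log S)/n\to\tau\in[0,\bar\tau)$, then the belated particles are Poisson with exponent $\Lambda_*$, and $H\hookrightarrow\mathcal L_\alpha$ with $\alpha<1$. No symmetry is needed here.*

*Both limits are unchanged if $x^*$ is replaced by $g_n$ in the numerator of $H$, as in [8].*

**Corollary 5.** *Under $\mathbf A_{1-2}$ and $\mathbf C_{1-3}$, for $0<\gamma<2\Phi(-\sqrt3)$,*

$$
\liminf_{S\to\infty}\ \inf_{(2/\bar\tau)\log S\,\le\, n\,\le\, S^{1/20}}\ \mathbb P(x^*\in\mathcal I_\gamma)\ge1-\gamma .
$$

**Remark 1.** Some lower bound on $n$ is necessary. At $n=1$ the interval shrinks to the point

$$
x^*+(1-c_2/2)(\mathbb Ex_0-x^*)+\omega\,\mathbb Ev_0,
$$

which is generally not $x^*$. In the range of Corollary 5, the sum is dominated by a few belated particles whose signs have become independent and fair. The particles that destroy normality are therefore the ones that make the interval valid.

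**Remark 2.** In part 2 of Theorem 4, the length of $\mathcal I_\gamma$ is $S^{-1}\exp(n\Lambda_*'(\alpha)+o_{\mathbb P}(n))$. Since $\mu_*<0$, we may choose $\bar\tau$ so that $\Lambda_*'(\alpha)<0$.

## 3 Conclusion

Belated particles are a feature of the algorithm, and discarding them is not needed for asymptotic coverage in the regimes above. The stagnant symmetric model is settled for all $n$.

For the unmodified algorithm, several points remain open:

- The constants $\kappa$ and $\bar\tau$ are not explicit, and we do not describe the window between $\kappa\log S$ and $\bar\tau^{-1}\log S$.
- The exponent $1/20$ has not been optimized, and the proof does not cover a fixed swarm run forever.
- We do not compare $\mu_*$ with the stagnant rate $\mu_x$.

The experiment in [8] uses two dimensions and a ring topology. Our theorems suggest an explanation for it but do not cover it. We report no simulations.

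## 4 Derivations of the results

Take $x^*=0$ and $f(0)=0$. The letters $C$ and $c$ denote positive constants that may change from line to line, and $\mathcal F_k$ is the history up to step $k$. With $x_{-1}=x_0-v_0$, equation (1) reads

$$
x_{k+1}=a_kx_k-\omega x_{k-1}+c_1r_{1,k}p_k+c_2r_{2,k}g_k .\tag{3}
$$

Under $\mathbf C_2$, all best positions lie in a compact sublevel set $\mathcal D$ of $f$, which we take to be a neighborhood of $0$. On $\mathcal D$ we have $f(x)\asymp x^2$. Hence, for some $L\ge1$,

$$
p\in\mathcal D,\quad f(p)\le f(x)\quad\Longrightarrow\quad|p|\le L|x| .\tag{4}
$$

Put $R_k=(x_k^2+x_{k-1}^2)^{1/2}$. Since $|p_k|,|g_k|\le L|x_k|$, each step acts by a matrix with bounded entries and determinant $\omega$. So, for some $K$,

$$
K^{-1}\le R_{k+1}/R_k\le K .\tag{5}
$$

Finally, using $r_{2,k}$ alone,

$$
\text{given }\mathcal F_k,\ x_{k+1}\text{ has a density at most }1/(c_2|x_k-g_k|).\tag{6}
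$$

### 4.1 Steering a particle

By $\mathbf A_1$ we can fix a nondegenerate compact interval $\mathcal J$ inside $(1+\omega-c_2,1+\omega)\cap(0,2\sqrt\omega)$. For $a\in\mathcal J$, the *nominal noise* is $r_1=0$, $r_2=(1+\omega-a)/c_2$. When $g=0$ it makes (3) act by $\mathbf M(a)$, whatever $p$ is.

**Lemma 6.** *There is $T_0\ge3$ such that the following hold for each $T\ge T_0$.*

*(a) For all unit vectors $e,e'$ there is $a\in\mathcal J$ such that $\mathbf M(a)^Te$ is a positive multiple of $e'$.*

*(b) There is $\epsilon_T>0$ with the following property. For each $(x_0,x_{-1})\ne0$ there is a set of values of the particle's noise at steps $0,\dots,T-2$, of probability at least $\epsilon_T$. If the noise falls in this set and $|g_k|\le\epsilon_TR_0$ for $k<T$, then given $\mathcal F_{T-1}$ the density of $x_T$ is at least $\epsilon_T/R_0$ on $[-\epsilon_TR_0,\epsilon_TR_0]$.*

**Proof.** The matrix $\mathbf M(a)/\sqrt\omega$ is conjugate, continuously in $a$, to the rotation of angle $\arccos(a/(2\sqrt\omega))$. In the conjugating basis, the angle from $e'$ to $\mathbf M(a)^Te$ therefore varies by at least $cT-C$ as $a$ ranges over $\mathcal J$. This gives (a).

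For (b), apply (a) with $e'=(0,1)$. The nominal path has $x_T=0$ and $x_{T-1}\asymp R_0$. Noise within $\eta$ of the nominal one moves the path by $O((\eta+\epsilon_T)R_0)$. The nominal $r_2$ stays away from $0$ and $1$. So, when $r_{1,T-1}\le\eta$ and $\eta,\epsilon_T$ are small, varying $r_{2,T-1}$ sweeps $x_T$ uniformly across an interval containing $[-cR_0,cR_0]$. ∎

### 4.2 Two homogeneous chains

We treat two chains together. Both have $g=0$ and commute with multiplication by nonzero reals.

- The **stagnant chain** has state $z=(x,x^-)\ne0$, where $x^-$ is the previous position, and weight $W=1$.
- The **model chain** has state $z=(x,x^-,p)$ with $0<|p|\le L|x|$. It replaces $p$ by the new position $x'$ when $|x'|<|p|$. Its weight is $W=(R/|p|)^t\ge L^{-t}$, where $t\in(0,1/8)$ is small.

Identify functions on $\{R=1\}$ with functions invariant under positive scaling, and use the norm $\|\phi\|=\sup|\phi|/W$. Define

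$$
P_s\phi(z)=\mathbb E_z[(R_1/R_0)^s\phi(z_1)].
$$

By (5), together with (10) below for the model chain, this is an entire family of bounded operators.

**Lemma 7.** *Take $\bar s=3$ for the stagnant chain. For the model chain assume $\mathbf C_1$, and take $t$ and then $\bar s$ small enough. For $s$ in a complex neighborhood of $[0,\bar s]$,*

$$
P_s^n=e^{n\Lambda(s)}\big(h_s\otimes\pi_s+O(\theta^n)\big),\qquad\theta<1,\tag{7}
$$

*with $\Lambda$ and the rank-one projection $h_s\otimes\pi_s$ holomorphic. For $\alpha\in[0,\bar s]$, $\pi_\alpha$ is a probability measure invariant under $z\mapsto-z$, and $\Lambda''(\alpha)>0$. Moreover, for all real $\xi$,*

$$
\|P^n_{\alpha+\mathrm i\xi}\|\le C\exp\big(n\Lambda(\alpha)-cn\min(1,\xi^2)\big).\tag{8}
$$

*For the model chain, $\Lambda'(0)<0$.*

**Proof.** We use the following consequence of the inverse function theorem. Suppose that a $C^1$ function of the initial state and the noise is a submersion in the noise, at a point near which the noise density is bounded below. Then, for all nearby initial states, its law dominates a fixed multiple of Lebesgue measure on a fixed neighborhood of the image.

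For both chains we shall find a set $\mathcal C$, a probability $\nu$, constants $\epsilon,h>0$ and a bounded function $u$ such that

$$
\mathrm{Law}_z\big(\log R_T,\ z_T/R_T\big)\ge\epsilon\,\mathrm{Unif}[u(z),u(z)+h]\otimes\nu\qquad(z\in\mathcal C,\ R_0=1).\tag{9}
$$

**First step: the stagnant chain.** Take $T=T_0$ and $a$ as in Lemma 6(a). At the constant sequence $a$, the derivative of $z_T$ with respect to $a_k$ is $x_k\mathbf M(a)^{T-1-k}(1,0)^{\mathsf T}$.

Since $a\neq0$, the three directions for $k=T-3,T-2,T-1$ are pairwise independent, and at most one of these three $x_k$ vanishes. The map is therefore a submersion. By compactness in $(e,e')$, the density of $z_T/R_T$ on the circle is bounded below, and (9) holds with $\mathcal C$ the whole circle.

The ratios $\rho_k=x_k/x_{k-1}$ satisfy $\rho_{k+1}=a_k-\omega/\rho_k$, and have a bounded density for $k\ge2$. The density of $\rho_T$ at $w$ is thus at most

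$$
C\,\mathbb P\big(|w+\omega/\rho_{T-1}|\le C\big)\le C/(1+w^2).
$$

Hence the density on the circle is also bounded above.

By (5), the kernel of $P_\alpha^T$ is bounded above and below. Birkhoff's contraction theorem for positive kernels gives a simple dominant eigenvalue, a spectral gap, and positive $h_\alpha$ and $\pi_\alpha$. Analytic perturbation theory gives (7).

**Second step: the model chain.** By (6) and $2t<1$,

$$
W_1\le CW_0+(1+|x_0/x_1|)^t,\qquad \mathbb E_zW_1^2\le CW_0^2 .\tag{10}
$$

By $\mathbf C_1$, for every small $t$ there is $T\ge T_0$ with $\mathbb E\|\mathbf\Pi_T\|^t\le1/2$. We have $R_T\le\|\mathbf\Pi_T\|R_0+C|p_0|$, and $p_T$ is one of $p_0,x_1,\dots,x_T$. With (5) this gives

$$
W_T\le\|\mathbf\Pi_T\|^tW_0+C\sum_{k=1}^T(1+|x_{k-1}/x_k|)^t .
$$

Taking expectations and using (6),

$$
\mathbb E_zW_T\le W_0/2+C_0 .\tag{11}
$$

Put $K_1=4(C_0+1)$ and $\mathcal C=\{R=1,\ W\le K_1\}$, a compact set. Fix $z\in\mathcal C$ and take the nominal noise that steers it to the direction $(0,1)$.

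Move the noise at steps $0,\dots,T-2$ slightly into the interior of its range, so that $x_k\ne0$ and $|x_k|\ne|p_{k-1}|$ for $1\le k<T$. Almost every choice does this. Then take $r_{1,T-1}$ small and positive, and adjust $r_{2,T-1}$ so that $x_T=0$.

Near this state and this noise, all comparisons keep their outcomes and $p_T=x_T$. The map $(r_{2,T-2},r_{2,T-1})\mapsto(x_{T-1},x_T)$ has Jacobian $c_2^2x_{T-2}x_{T-1}\ne0$. A finite cover of $\mathcal C$ gives (9), with $\nu$ uniform on a short arc of states $(x,x^-,x)$ around $x=0$, $x^-=1$.

Harris' theorem [12] states that the drift (11), together with a minorization on $\{W\le K_1\}$ for some $K_1>4C_0$, implies geometric convergence to a unique invariant law in the weighted norm. This is (7) at $s=0$, with $h_0=1$, $\pi_0(W)\le2C_0$ and $\pi_0(\mathcal C)\ge1/2$. Perturbation theory extends (7) to small $s$.

Under $\pi_0$, the variable $\log W$ is integrable and stationary. Therefore

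$$
\Lambda'(0)=\mathbb E_{\pi_0}\log(R_1/R_0)=\mathbb E_{\pi_0}\log|p_1/p_0| .
$$

This is negative, because $|p|$ never increases and decreases with positive probability.

**Third step: both chains.** For real $s$, the projection is a limit of positive operators, so $\pi_s$ can be normalized to a probability. It is symmetric because the eigenvalue is simple and $P_s$ commutes with $z\mapsto-z$.

Uniformly in $\alpha$ and $z$,

$$
\Big|\int_{u(z)}^{u(z)+h}e^{(\alpha+\mathrm i\xi)w}dw\Big|\le\int_{u(z)}^{u(z)+h}e^{\alpha w}dw-c\min(1,\xi^2).
$$

So (9) gives

$$
|P^T_{\alpha+\mathrm i\xi}\phi|\le(P_\alpha^T-\eta\,1_{\mathcal C}\otimes\nu)|\phi|,\qquad\eta=c\min(1,\xi^2),
$$

where $c$ is small and the operator on the right is positive. Its dominant eigenvalue is

$$
e^{T\Lambda(\alpha)}-\eta\,\pi_\alpha(\mathcal C)\nu(h_\alpha)+O(\eta^2),
$$

and $\pi_\alpha(\mathcal C)\nu(h_\alpha)$ is bounded below on $[0,\bar s]$. This proves (8). In particular $\operatorname{Re}\Lambda(\alpha+\mathrm i\xi)\le\Lambda(\alpha)-c\xi^2$ for small $\xi$, whence $\Lambda''(\alpha)>0$. ∎

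### 4.3 From moments to belated particles

For real random variables $y_n$, put $\mathcal M_n^\pm(s)=\mathbb E[|y_n|^s;\ \pm y_n>0]$. Consider the following two properties, where $\Lambda$ is as in Lemma 7.

**(M1)** If $n\to\infty$ and $s_n\to\alpha\in[0,\bar s]$ with $\operatorname{Re}s_n\in[0,\bar s]$, then $e^{-n\Lambda(s_n)}\mathcal M^\pm_n(s_n)\to\mathfrak a(\alpha)/2$, where $\mathfrak a(\alpha)>0$.

**(M2)** For $\alpha\in[0,\bar s]$ and real $\xi$, $|\mathcal M_n^\pm(\alpha+\mathrm i\xi)|$ is bounded by the right side of (8).

**Lemma 8.** *Assume (M1), (M2) and $(\log S)/n\to\tau<I(\bar s)$. Rank $S$ independent copies of $y_n$ as $Y_1,Y_2,\dots$ by decreasing modulus. Then (2) holds, with*

$$
b^{\alpha_n}=\frac{S\,e^{n\Lambda(\alpha_n)}\,\mathfrak a(\alpha)}{\alpha_n\sqrt{2\pi n\Lambda''(\alpha)}}\asymp\frac{Se^{n\Lambda(\alpha_n)}}{\sqrt{\log S}} .\tag{12}
$$

*If $\alpha<1$, or if $\alpha\le2$ and $y_n$ is symmetric, then $\sum Y_j/(\sum Y_j^2)^{1/2}\hookrightarrow\mathcal L_\alpha$. If $\alpha<1$, then also $\sum_{j>S/2}|Y_j|=o_{\mathbb P}(|Y_1|)$.*

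**Proof.** Since $I(s)\asymp s^2$, we have $\alpha_n\sqrt n\asymp\sqrt{\log S}\to\infty$. Define the tilted measures

$$
\mathsf m_n^\pm(dw)=e^{-n\Lambda(\alpha_n)}\,\mathbb E\big[|y_n|^{\alpha_n};\ \pm y_n>0,\ \log|y_n|-n\Lambda'(\alpha_n)\in dw\big].
$$

By (M1), their Fourier transforms at $\xi/\sqrt n$ tend to $\frac12\mathfrak a(\alpha)e^{-\Lambda''(\alpha)\xi^2/2}$. By (M2), the transforms at $\xi$ are bounded by $Ce^{-cn\min(1,\xi^2)}$.

Apply Fourier inversion to test functions with compactly supported transform, and sandwich the indicator of an interval between such functions, as in Stone [22]. For each $h>0$ we obtain, uniformly in $w$,

$$
\sqrt n\,\mathsf m_n^\pm((w,w+h])=\frac{h\,\mathfrak a(\alpha)}{2\sqrt{2\pi\Lambda''(\alpha)}}\,e^{-w^2/(2n\Lambda''(\alpha))}+o(1).\tag{13}
$$

For $v>0$ and $w_0=\log v-n\Lambda'(\alpha_n)$,

$$
\mathbb P(\pm y_n>v)=e^{n\Lambda(\alpha_n)}v^{-\alpha_n}\int_{w>w_0}e^{-\alpha_n(w-w_0)}\,\mathsf m_n^\pm(dw).
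$$

Sum (13) over consecutive intervals of length $h$. The integral is always at most $C/(\alpha_n\sqrt n)$. If $w_0=o(\sqrt n)$, letting $h\to0$ and using $1/\alpha_n=o(\sqrt n)$ shows that it is equivalent to $\mathfrak a(\alpha)/\big(2\alpha_n\sqrt{2\pi n\Lambda''(\alpha)}\big)$.

For $v=bu^{-1/\alpha_n}$ with $u$ fixed, the definition of $\alpha_n$ gives $\alpha_nw_0=O(\log\log S)$, so $w_0=o(\sqrt n)$. Therefore

$$
S\,\mathbb P(\pm y_n>bu^{-1/\alpha_n})\to u/2,\qquad S\,\mathbb P(|y_n|>bv)\le Cv^{-\alpha_n}\quad\text{for all }v>0 .
$$

The first relation gives (2). The second gives, for $q>\alpha$ and large $S$,

$$
S\,\mathbb E\big[|y_n/b|^q;\ |y_n|\le bu^{-1/\alpha_n}\big]\le C_q\,u^{1-q/\alpha_n}.\tag{14}
$$

We now distinguish four cases.

- If $0<\alpha<1$, use (14) with $q=1$ and let $u\to\infty$. The terms below the threshold contribute negligibly, in absolute value, to both sums. The claims follow from (2).
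- If $1\le\alpha<2$, the terms below the threshold are centered by symmetry. Use (14) with $q=2$.
- If $\alpha=0$, then $Y_2/Y_1\to0$ by (2). For large fixed $u$, with probability close to one, $|b/Y_1|^{\alpha_n}\le u/2$. By (14), the moduli below the threshold then sum to $O_{\mathbb P}(u2^{-1/\alpha_n}|Y_1|)$. The number of terms above it is tight. Hence $\sum_{j\ge2}|Y_j|=o_{\mathbb P}(|Y_1|)$.
- If $\alpha=2$, then $Y_1^2/\sum Y_j^2\to0$, because $\sum\Gamma_j^{-1}=\infty$. Given the moduli, the signs are independent and fair, and Lindeberg's theorem applies. ∎

**Proof of Theorem 1.** Put $\phi_s^\pm=1_{\pm x>0}|x/R|^s$. For a stagnant particle,

$$
\mathcal M_n^\pm(s)=\mathbb E[R_0^s\,P_s^n\phi_s^\pm(z_0)].
$$

Lemma 7 gives (M2). Since $\phi^\pm_{s_n}\to\phi^\pm_\alpha$ pointwise and boundedly, it also gives (M1), with equal constants for the two signs by the symmetry of $\pi_\alpha$. Moreover $\Lambda=\Lambda_0$, as one sees by starting from the two basis vectors. Lemma 8 settles the case $\tau\le\tau_c=I(2)$.

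If $\tau>\tau_c$, we use $\mathbb E|x_n|^s\asymp e^{n\Lambda_0(s)}$ to get

$$
\frac{S\,\mathbb E|x_n|^{2+\eta}}{(S\,\mathbb Ex_n^2)^{1+\eta/2}}\le C\exp\Big(-\frac\eta2\big(\log S-n\tau_c-O(\eta n)\big)\Big).
$$

This tends to zero for small $\eta$. Lyapunov's condition then gives both the Central Limit Theorem and $\hat\sigma_n^2/\mathbb Ex_n^2\to_{\mathbb P}1$. ∎

**Proof of Corollary 2.** We use the theorem of Bakirov and Székely [3], in the form stated in [16, Theorem 1]. For independent centered Gaussian observations with arbitrary variances, the usual two-sided Student test of nominal level $\gamma\le2\Phi(-\sqrt3)$ rejects with probability at most $\gamma$.

For $0<\alpha<2$, apply it conditionally to $N$ independent variables $Z_jU_j^{-1/\alpha}$, with $Z_j$ standard Gaussian and $U_j$ uniform on $[0,1]$. These variables are symmetric, with tails equivalent to $cu^{-\alpha}$. Their Student statistic therefore converges to $\mathcal L_\alpha$ as $N\to\infty$ [18, 19].

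It follows that $\mathbb P(|\mathcal L_\alpha|>q')\le2\Phi(-q')$ for $q'>\sqrt3$. Letting $q'\uparrow q$,

$$
\mathbb P(|\mathcal L_\alpha|\ge q)\le2\Phi(-q)\qquad(q>\sqrt3).\tag{15}
$$

This is also true for $\alpha=0$ and $\alpha=2$. Every sequence $n(S)$ has a subsequence along which $(\log S)/n$ converges in $[0,\infty]$. Theorem 1 and (15) give the lower bound, and $n=1$ attains it. ∎

### 4.4 A free particle

A *free particle* has $g=0$ and updates its personal best using $f$. Let $Q_f$ be its kernel, on states with $p\in\mathcal D\setminus\{0\}$ and $f(p)\le f(x)$. By (4) these are states of the model chain, whose kernel we denote by $Q$. From now on $\Lambda$ is the function of Lemma 7 for the model chain, $\lambda=e^\Lambda$, and $V_\alpha=R^\alpha W$.

**Lemma 9.** *For $\bar s\in(0,1)$ small enough, the position of a free particle started as in $\mathbf A_2$, with $p_0=x_0$, satisfies (M1) and (M2). Moreover,*

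$$
Q_f^nV_\alpha\le C\lambda(\alpha)^nV_\alpha\qquad(0\le\alpha\le\bar s,\ n\ge0).\tag{16}
$$

Taking $f(x)=x^2$ identifies $\Lambda$ with $\Lambda_*$.

**Proof.** The two kernels produce the same position $x'$ and differ only in whether they accept it. If they disagree, (4) gives $|x'|\asymp|p|$, and Taylor's formula gives $\big||x'|-|p|\big|\le Cp^2$. By (6), this has probability at most $C|p|$. On that event both outcomes have weight at most $CW$. Hence

$$
|(Q_f-Q)(R^s\phi)|\le C\,|p|\,\|\phi\|\,V_{\operatorname{Re}s}.\tag{17}
$$

We next show that the factor $|p|$ decays. The proofs of (10) and (11) apply to $Q_f$, because $|p_k|\le L|p_0|$, and we choose $C_0$ to serve both kernels.

The quantity $\ell(p)=\sqrt{f(p)}\asymp|p|$ never increases. If $W_0\le K_1$, Lemma 6(b) shows that it is halved within $T$ steps with probability at least some $\epsilon>0$. With $K_2=2(C_0+1)/\epsilon$,

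$$
\begin{aligned}
\mathbb E_z[\ell(p_T)(W_T+K_2)]&\le\ell(p_0)\Big(\tfrac12W_0+C_0+K_2-\tfrac\epsilon2K_2\,1_{W_0\le K_1}\Big)\\
&\le\ell(p_0)\big(\tfrac34W_0+K_2-1\big).
\end{aligned}
$$

Iterating gives $\mathbb E_z[|p_k|W_k]\le C\theta_1^kW_0$ for some $\theta_1<1$. By (5), we can take $\bar s$ so small that, for some $\theta_2<1$,

$$
\mathbb E_z[|p_k|V_\alpha(z_k)]\le C\theta_2^k\,|\lambda(s)|^k\,V_\alpha(z)\tag{18}
$$

for all $\alpha\in[0,\bar s]$ and all $s$ in a complex neighborhood of $[0,\bar s]$.

Now apply the identity

$$
Q_f^n=Q^n+\sum_{k<n}Q_f^k(Q_f-Q)Q^{n-1-k}
$$

to $R^s\phi$, noting that $Q^j(R^s\phi)=R^sP_s^j\phi$. By (17) and (18), the $k$-th term is geometrically small in $k$.

The choice $\phi=W$ gives (16). The choice $\phi=\phi_s^\pm$ and (8) give (M2), with a smaller $c$. Here $\mathbb EW_0<\infty$ by $\mathbf A_2$. Finally, (7) and dominated convergence give (M1), with

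$$
\frac{\mathfrak a(\alpha)}2=\pi_\alpha(\phi_\alpha^\pm)\Big\{\mathbb E[(R^\alpha h_\alpha)(z_0)]+\sum_{k\ge0}\lambda(\alpha)^{-k-1}\,\mathbb E[(Q_f-Q)(R^\alpha h_\alpha)(z_k)]\Big\}.
$$

The expression in braces is continuous and equals $1$ at $\alpha=0$. It is therefore positive if $\bar s$ is small. ∎

### 4.5 The interacting swarm

Two things could prevent the swarm from behaving like independent free particles. A particle could land abnormally close to $0$, which would make its weight huge. Or many particles could gather at the scale of $g_k$. The next two lemmas exclude these events.

**Lemma 10.** *There is $B\ge1$ such that, with probability tending to one, $|x_k^i|>S^{-B}|x^i_{k-1}|$ for all $1\le i,k\le S$.*

The proof is in the Appendix and uses none of the lemmas above. We may therefore fix $t\le1/(300B)$ in Section 4.2.

Put $\ell_k=\sqrt{f(g_k)}\asymp|g_k|$, a nonincreasing sequence. Call particle $i$ *near* at step $k$ if $R_k^i\le S^{1/4}\ell_k$.

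**Lemma 11.** *With probability tending to one, at most $S^{3/4}$ particles are near at some step $k\le S^{1/20}$.*

**Proof.** By $\mathbf C_3$, $\ell_0\le S^{-1/2}$ with probability tending to one. A particle that is near before step $T$ then has $R_0\le K^TS^{-1/4}$. By $\mathbf A_2$, the expected number of such particles is $O(S^{1/2})$.

Suppose that a particle is near for the first time at step $k\ge T$. By (5),

$$
S^{1/4}\ell_{k-T}<R_{k-T}\le K^TS^{1/4}\ell_k\le K^TS^{1/4}\ell_{k-T}.
$$

So it was in the zone $S^{1/4}<R_{k-T}/\ell_{k-T}\le K^TS^{1/4}$, and $\ell_k>K^{-T}\ell_{k-T}$.

Condition on $\mathcal F_{k-T}$ and suppose that this zone holds more than $S^{1/2}$ particles. Except with probability $e^{-cS^{1/2}}$, at least $cS^{1/2}$ of them draw their noise in the sets of Lemma 6(b). The condition on $g$ in that lemma holds for large $S$.

Given $\mathcal F_{k-1}$, each of these particles independently lands where $\sqrt f\le K^{-T}\ell_{k-T}$, with probability at least $cS^{-1/4}$. So, except with probability $Ce^{-cS^{1/4}}$, we have $\ell_k\le K^{-T}\ell_{k-T}$, and no particle becomes near for the first time at step $k$.

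With probability tending to one, at most $S^{1/2}$ new particles thus become near at each step. The total is $O_{\mathbb P}(S^{1/2+1/20})$. ∎

**The coupling.** Given the past and $r_{1,k}$, the position $x_{k+1}$ is uniform on a segment. Replacing $g_k$ by $0$ keeps one endpoint and moves the other by $c_2|g_k|$. The total variation distance between the two laws is thus at most

$$
\beta_k=\min(1,|g_k|/|x_k|).
$$

At each step, and independently for each particle with $p_k\neq0$, couple $z_{k+1}$ maximally with a candidate $\hat z_{k+1}$ of law $Q_f(z_k,\cdot)$. Say that the particle *fails at step $k$* if the two differ.

Give each particle a *twin* $\tilde z$ with the same initial state. The twin follows the candidates up to and including the first failure, and afterwards evolves by $Q_f$ with fresh noise. Given the past, the twins always move independently according to $Q_f$. They are therefore i.i.d. free particles. We enlarge $\mathcal F_k$ to include these variables.

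Let $\mathcal B$ be the set of particles that fail before step $n$. Let $\zeta$ be the first step at which the inequality of Lemma 10 is violated or more than $S^{3/4}$ particles are near. By Lemmas 10 and 11, $\mathbb P(\zeta\le S^{1/20})\to0$.

**Lemma 12.** *Uniformly for $\alpha\in[0,\bar s]$ and $n\le S^{1/20}$,*

$$
\mathbb E\Big[1_{\zeta>n}\sum_{i\in\mathcal B}\big(|x_n^i|^\alpha+|\tilde x_n^i|^\alpha\big)\Big]\le C\,S^{1-1/180}\lambda(\alpha)^n .
$$

**Proof.** Write $V=V_\alpha$ and $\lambda=\lambda(\alpha)$. Put $m_{-1}=S$ and

$$
m_k=\mathbb E\Big[1_{\zeta>k}\sum_iV(z_k^i)\Big],\qquad
e_k=\mathbb E\sum_{i\text{ fails at }k}\big(1_{\zeta>k+1}V(z^i_{k+1})+1_{\zeta>k}V(\hat z^i_{k+1})\big).
$$

The first inequality in (10) holds for the actual particles. On $\{\zeta>k+1\}$ it gives

$$
V(z_{k+1})\le CS^{Bt}V(z_k).\tag{19}
$$

In particular $m_k$ is finite. For the candidate, use the second inequality in (10) and the Cauchy–Schwarz inequality. Together,

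$$
e_k\le CS^{Bt}\,\mathbb E\Big[1_{\zeta>k}\sum_iV(z^i_k)\sqrt{\beta^i_k}\Big].
$$

We split the particles in this last expectation into three classes.

*Near particles.* Since $|p|\ge c\ell_k$, a near particle has $V\le CS^t(S^{1/4}\ell_k)^\alpha$. Every other particle has $V\ge c(S^{1/4}\ell_k)^\alpha$. At most $S^{3/4}$ are near, so this class contributes at most $CS^{t-1/4}m_k$.

*Particles that are not near and have $|x_k|\ge S^{-1/8}R_k$.* Here $\beta_k\le CS^{-1/8}$, so the contribution is at most $CS^{-1/16}m_k$.

*Particles with $|x_k|<S^{-1/8}R_k$.* For $k=0$ the contribution is at most $CS^{1-(1-t)/8}$, by $\mathbf A_2$. For $k\ge1$, use (19) to go back one step. Those that were near at step $k-1$ contribute at most $CS^{Bt+t-1/4}m_{k-1}$.

For the others, the event forces $|x_{k-1}|\ge R_{k-1}/(2K)$, and hence $|x_{k-1}-g_{k-1}|\ge cR_{k-1}$. By (6), its conditional probability is at most $CS^{-1/8}$. They contribute at most $CS^{Bt-1/8}m_{k-1}$.

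Since $2Bt\le1/150$, we conclude that

$$
e_k\le CS^{-1/18}(m_k+m_{k-1}).\tag{20}
$$

Decompose an actual particle according to its last failure, and a twin according to its first. Steps without failure have a kernel dominated by $Q_f$. So (16) gives

$$
\mathbb E\Big[1_{\zeta>n}\sum_{i\in\mathcal B}\big(V(z_n^i)+V(\tilde z_n^i)\big)\Big]\le C\sum_{k<n}\lambda^{n-1-k}e_k .\tag{21}
$$

The particles outside $\mathcal B$ coincide with their twins. Thus $m^*=\max_{k\le n}\lambda^{-k}m_k$ satisfies

$$
m^*\le CS+CnS^{-1/18}m^* .
$$

As $nS^{-1/18}\le S^{-1/180}$, we get $m^*\le CS$ for large $S$. Insert this in (20) and (21), and use $|x|^\alpha\le CV$. ∎

**Proof of Theorem 3.** The signs of $\mu_*$ and $\sigma_*^2$ come from Lemma 7. Property (M1) at $s_n=\mathrm i\xi/\sqrt n$ shows that the normalized logarithm of a twin has the stated Gaussian limit.

Lemma 12 with $\alpha=0$ and exchangeability show that any fixed number of particles equal their twins with probability tending to one. This proves the joint convergence.

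By (4), $|g_n|\le L\min_{2\le j\le J}|x_n^j|$. The joint convergence then gives

$$
\limsup\mathbb P(|g_n|>\eta|x_n^1|)\le1/J\qquad\text{for all }\eta>0\text{ and }J.
$$

So $g_n/x_n^1\to_{\mathbb P}0$, and $g_n$ may replace $x^*$. ∎

**Proof of Theorem 4.** We begin with part 2 and take $\bar\tau=I(\bar s)$. By Lemma 9, Lemma 8 applies to the twins, with $\alpha<1$. Let $\tilde Y_1$ be the largest twin in modulus. Lemma 12 at $\alpha_n$ and (12) give

$$
\sum_{i\in\mathcal B}\big(|x_n^i/b|^{\alpha_n}+|\tilde x_n^i/b|^{\alpha_n}\big)\to_{\mathbb P}0 .
$$

So, with probability tending to one, the $J$ largest particles and the $J$ largest twins are the same. This proves (2).

Since $\alpha_n\le1$ and $|b/\tilde Y_1|^{\alpha_n}$ is tight, subadditivity of $u\mapsto u^{\alpha_n}$ also gives

$$
\sum_i|x_n^i-\tilde x_n^i|=o_{\mathbb P}(|\tilde Y_1|).
$$

By (4) and the last claim of Lemma 8,

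$$
S|g_n|\le LS\min_i|x_n^i|=o_{\mathbb P}(|\tilde Y_1|).
$$

Both versions of $H$ therefore have the same limit as the self-normalized sum of the twins, namely $\mathcal L_\alpha$.

For part 1, work on the event $L\min_i|x_0^i|\le S^{-9/10}$, whose probability tends to one. On it, $|g_k|\le S^{-9/10}$ for all $k$. By (6), $\mathbb E|\tilde x_k|^{-9/10}\le C^{k+1}$.

A first failure at step $k$ has conditional probability at most $|g_k/\tilde x_k|^{9/10}$. Hence the expected size of $\mathcal B$ on this event is at most $C^nS^{19/100}$. All positions are bounded by $CK^n$. For small $\kappa$ we thus have $\sum_i|x_n^i-\tilde x_n^i|\le S^{1/4}$ with probability tending to one, and also $S|g_n|\le S^{1/10}$.

The twins are symmetric, and $\mathbb E\tilde x_{k+1}^2\ge c_2^2\,\mathbb E\tilde x_k^2/12$. For small $\kappa$ this gives $(S\,\mathbb E\tilde x_n^2)^{1/2}\ge S^{1/3}$, and their Lyapunov ratio is at most $C^n/\sqrt S\to0$. The twins' statistic is therefore asymptotically standard Gaussian, and the two errors above are negligible. ∎

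Corollary 5 follows from part 2 and (15), by the subsequence argument used for Corollary 2.

## References

[1] A.-I. Andriciuc, I. Popescu, D.-C. Turturean. Non-Gaussianity of the stagnation law in particle swarm optimization. arXiv:2607.23381, 2026.

[2] A. Auger, N. Hansen. Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. *SIAM J. Optim.* 26, 2016.

[3] N. K. Bakirov, G. J. Székely. Student's t-test for Gaussian scale mixtures. *Zap. Nauchn. Sem. POMI* 328, 5–19, 2005.

[4] G. Ben Arous, L. Bogachev, S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 2005.

[5] P. Bianchi, R.-A. Dragomir, Y. Yesbay. A continuous-time limit for particle swarm optimization. arXiv:2610.07373, 2026.

[6] G. Borghi, H. Huang, D. Kim. Long-time stability and convergence of particle swarm optimization. arXiv:2607.24696, 2026.

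[7] A. Bovier, I. Kurkova, M. Löwe. Fluctuations of the free energy in the REM and the p-spin SK models. *Ann. Probab.* 30, 2002.

[8] V. Bruned, A. Mas, S. Wlodarczyk. Weak convergence of particle swarm optimization. arXiv:1811.04924, 2018.

[9] D. Buraczewski, S. Mentemeier. Precise large deviation results for products of random matrices. arXiv:1405.6505, 2014.

[10] R. Eberhart, J. Kennedy. A new optimizer using particle swarm theory. *Proc. Sixth Int. Symp. Micro Machine and Human Science*, 1995.

[11] A. Erskine, T. Joyce, J. M. Herrmann. Stochastic stability of particle swarm optimisation. *Swarm Intell.* 11, 2017.

[12] M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Progr. Probab.* 63, 2011.

[13] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966. (Source for the perturbation theory in Lemma 7.)

[14] H. Huang, J. Qiu, K. Riedl. On the global convergence of particle swarm optimization methods. arXiv:2201.12460, 2022.

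[15] K. H. Huang, B. Hanin. Top singular value in sum-products of random matrices. arXiv:2607.04047, 2026.

[16] R. Ibragimov, U. K. Müller. t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28, 2010.

[17] Z. Kabluchko. Limiting distributions for sums of independent random products. arXiv:0904.4127, 2009.

[18] R. LePage, M. Woodroofe, J. Zinn. Convergence to a stable distribution via order statistics. *Ann. Probab.* 9, 1981.

[19] B. F. Logan, C. L. Mallows, S. O. Rice, L. A. Shepp. Limit distributions of self-normalized sums. *Ann. Probab.* 1, 1973.

[20] R. Poli. Mean and variance of the sampling distribution of particle swarm optimizers during stagnation. *IEEE Trans. Evol. Comput.* 13, 2009.

[21] M. Schmitt, R. Wanka. Particle swarm optimization almost surely finds local optima. *Theoret. Comput. Sci.* 561, 2015.

[22] C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36, 1965.

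[23] H. Xiao, I. Grama, Q. Liu. Large deviation expansions for the coefficients of random walks on the general linear group. arXiv:2010.00553, 2020.

## Appendix: Proof of Lemma 10

The bound (6) degenerates when a particle is close to the global best. A run of nearly noiseless steps could then, in principle, steer it very close to $0$. We show that every effective correction during such a run carries a fixed probability of an irreversible overshoot.

Put $\delta=S^{-8}$ and $\epsilon=S^{-B}$, where $B>16$ will be chosen at the end. Fix a particle $i$, whose index we omit, and a step $k\le S$. Define

$$
F_l=v_{l+1}-\omega v_l,\qquad D_l=\max(|x_l-p_l|,|x_l-g_l|).
$$

Then $|F_l|\le(c_1+c_2)D_l$, and given $\mathcal F_l$ the force $F_l$ has a density at most $C/D_l$. Call step $l$ *quiet* if $D_l\le\delta|x_l|$.

The position that would be reached at step $k$ without further forces is

$$
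G_l=x_l+(\omega+\dots+\omega^{k-l})v_l .
$$

It satisfies

$$
G_{l+1}=G_l+(1+\omega+\dots+\omega^{k-l-1})F_l,\qquad G_k=x_k .
$$

**First step: three likely events.** With probability tending to one, the following hold for all particles and all steps up to $S$.

- **(a)** Every $g_l$ lies in $(-\rho,\rho)$, where $\rho$ is such that $f$ is strictly monotone on $(-2\rho,0)$ and on $(0,2\rho)$.
- **(b)** If $j\ne i$ and $|x^j_{l-1}-g_{l-1}|\ge\sqrt\delta\,|x_{l-1}|>0$, then $|x_l^j-x_l|>\delta|x_{l-1}|$.
- **(c)** If $l\le k$, and either $l=0$ or step $l-1$ is not quiet, then $|G_l|\ge\delta^2|x_{l-1}|$.

Indeed, (a) follows from $\mathbf C_3$ and (4). Each instance of (b) fails with probability at most $C\sqrt\delta$, by varying $r^j_{2,l-1}$. Each instance of (c) fails with probability at most $C\delta$, by the density bound on $F_{l-1}$ or by $\mathbf A_2$. There are $O(S^3)$ instances in all.

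**Second step: the shape of the final run.** By considering the first violation of the lemma, it suffices to study the event $|x_k|\le\epsilon|x_{k-1}|$ with $x_{k-1}\neq0$. Take $x_{k-1}>0$; the other sign is treated in the same way. By (c), step $k-1$ is quiet.

Fix $l_0<k$. Let $\mathcal R$ be the event that (a)–(c) hold, that $|x_k|\le\epsilon x_{k-1}$ with $x_{k-1}>0$, and that the maximal run of quiet steps ending at $k-1$ starts at $l_0$. It is enough to prove $\mathbb P(\mathcal R)\le2S^{-4}$.

At a quiet step with $x_l\neq0$,

$$
\omega\,x_{l-1}/x_l=1+\omega-x_{l+1}/x_l+O(\delta).
$$

Since $1+\omega>2\sqrt\omega$, backward induction gives, on $\mathcal R$ and for large $S$,

$$
0<(\omega/3)\,x_{l-1}\le x_l\le\sqrt\omega\,x_{l-1}\qquad(l_0\le l<k).\tag{22}
$$

By (a), $0<g_l\le p_l\le x_l$ during the run. Hence $D_l=x_l-g_l$ and $F_l\le-c_2r_{2,l}D_l\le0$. In particular $G_l$ is nonincreasing.

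Put $\Theta_l=G_l/x_{l-1}$. Once negative, $\Theta_l$ is nonincreasing. Since $|\Theta_k|\le\epsilon$, we have on $\mathcal R$

$$
\Theta_l\ge-\epsilon\quad(l_0\le l\le k),\qquad\Theta_{l_0}\ge\delta^2,\tag{23}
$$

where the second inequality uses (c).

Let $\eta=(1-\omega)(1-\sqrt\omega)/(c_1+c_2)$. Call a step $l\in[l_0,k)$ *active* if $D_l\ge\eta G_l$, and if $x_{u-1}>0$ and $\Theta_u>\epsilon$ for all $u\in[l_0,l]$. Whether $l$ is active is determined by $\mathcal F_l$.

**Third step: few active steps are unlikely.** On $\mathcal R$, let $l_1$ be the first step $l\ge l_0$ with $\Theta_l\le\epsilon$. At an inactive step $l<l_1$ we have $G_{l+1}\ge\sqrt\omega\,G_l$, so $\Theta_{l+1}\ge\Theta_l$ by (22). At an active step, $|\Theta_{l+1}/\Theta_l|\ge|G_{l+1}/G_l|$. By (23),

$$
\prod_{l\text{ active}}|G_l/G_{l+1}|\ge\delta^2/\epsilon .
$$

At an active step, $G_{l+1}/G_l$ has a conditional density at most $C/\eta$. Hence $\mathbb E[|G_l/G_{l+1}|^{1/2}\mid\mathcal F_l]\le C_1$ for some $C_1\geq1$. The product of $|G_l/G_{l+1}|^{1/2}/C_1$ over the active steps therefore has mean at most one. By Markov's inequality,

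$$
\mathbb P(\mathcal R,\ \text{at most }N\text{ active steps})\le C_1^N\sqrt\epsilon/\delta .\tag{24}
$$

**Fourth step: each active step risks an overshoot.** Consider first the deterministic control system

$$
\Delta_{u+1}=(1+\omega-c_2w_u)\Delta_u-\omega\Delta_{u-1},\qquad w_u\in[0,1].\tag{25}
$$

With $w=0$, the quantity $E_u=(\Delta_u-\omega\Delta_{u-1})/(1-\omega)$ is conserved, and $\Delta_u$ converges to it. One step with $w=1$ changes $E_u$ by $-c_2\Delta_u/(1-\omega)$. From any nonzero state, at most one such step makes $E$ nonzero.

A long stretch with $w=0$, followed by one step with $w=1$, then multiplies $E$ by a factor close to $1-c_2/(1-\omega)$. By $\mathbf A_1$ this factor is less than $-1$. So $\Delta$ can be made arbitrarily large and positive. Put $K_3=4/(c_2\eta)$. By compactness, there is $m$ such that every unit initial state can be steered to $\Delta>K_3+1$ in fewer than $m$ steps.

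Now work on $\mathcal R$, and let $l$ be active with $l_0<l\le k-m$. By (22),

$$
g_l\le x_l<(1-\delta)x_{l-1}\le g_{l-1}.
$$

So the global best has just improved, and $g_l=p_l^j=x_l^j$ for some $j$. We have $j\ne i$ because $D_l>0$.

Set $\Delta_u=x_u-x_u^j$ and $\varrho=(\Delta_l^2+\Delta_{l-1}^2)^{1/2}$. By (b) and (22),

$$
\eta G_l\le D_l\le\varrho\le C\sqrt\delta\,x_l .
$$

By induction on $u\in[l,l+m-1]$, we have $\Delta_u=O(\sqrt\delta\,x_u)$, and both particles improve their personal bests at each step. Indeed, their relative difference stays $O(\sqrt\delta)$, while (22) moves them down the monotone branch of $f$ by a fixed factor. Consequently $D_u\ge\max(0,\Delta_u)$ and

$$
\Delta_{u+1}=(1+\omega)\Delta_u-\omega\Delta_{u-1}-c_2r^i_{2,u}D_u+c_2r^j_{2,u}(D_u-\Delta_u).
$$

For every $w\in[0,1]$, some value of $(r^i_{2,u},r^j_{2,u})$ in $[0,1]^2$ makes the last two terms add up to $-c_2w\Delta_u$. One can take

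$$
(w\Delta_u/D_u,\,0)\quad\text{if }\Delta_u>0,\qquad\big(0,\,w|\Delta_u|/(D_u-\Delta_u)\big)\quad\text{if }\Delta_u<0,
$$

and $(0,0)$ if $\Delta_u=0$.

Choose controls $w_u$ that steer $(\Delta_l,\Delta_{l-1})/\varrho$ above $K_3+1$ in (25). Let $\mathcal O_l$ be the event that, during steps $l,\dots,l+m-1$:

- as long as $D_u<K_3\varrho$, the pair $(r^i_{2,u},r^j_{2,u})$ is within $\eta_1$ of the value that realizes $w_u$;
- at the first step with $D_u\ge K_3\varrho$, we have $r^i_{2,u}\ge1/2$.

Off $\mathcal R$, the particle $j$ or the required value may not exist, and we then impose nothing. Each requirement concerns fresh noise and is determined by the past. Thus $\mathcal O_l\in\mathcal F_{l+m}$ and $\mathbb P(\mathcal O_l\mid\mathcal F_l)\ge c_3$ for a constant $c_3>0$.

On $\mathcal R\cap\mathcal O_l$, while $D_u<K_3\varrho$, each step departs from (25) by at most $c_2\eta_1(2K_3\varrho+|\Delta_u|)$. Choose the constant $\eta_1$ so small that the accumulated error stays below $\varrho$. Since $D_u\ge\Delta_u$, there is then a step $u\le l+m-1$ with $D_u\ge K_3\varrho$. At the first such step,

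$$
G_{u+1}\le G_l-c_2K_3\varrho/2\le-G_l .
$$

Hence $\Theta_{u+1}\le-\Theta_l<-\epsilon$, which contradicts (23).

So, on $\mathcal R$, the event $\mathcal O_l$ fails at every active step in $(l_0,k-m]$. Selecting such steps successively, at least $m$ apart, gives

$$
\mathbb P(\mathcal R,\ \text{more than }N\text{ active steps})\le(1-c_3)^{N/m-2}.\tag{26}
$$

Take $N=\lceil C_2\log S\rceil$, with $C_2$ so large that (26) is at most $S^{-4}$. Then take $B$ so large that (24) is at most $S^{-4}$. A union bound over $i$, $k$, $l_0$ and the sign of $x_{k-1}$ completes the proof. ∎
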